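# The Limits of Index Policies for Deadline Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance limits of index policies are studied in the deadline scheduling model of Yu, Xu, and Tong, in which $N$ queue positions share $M$ processors under a Markov processing cost and convex non-completion penalties. Performance is measured by the expected discounted gain over idling. The largest fraction of the optimal gain that deterministic index policies can guarantee, over all instances and initial states, is shown to be exactly $2/(1+\sqrt{4N/M-3})$. An explicit index attains it. For a common index drawn at random, the best guarantee is of order $1/\log(N/M)$, and general randomization improves this by at most a factor of order $\log\log(N/M)$. For Poisson arrivals with mean $\mu$ per maximum lead time, the threshold for asymptotic optimality is $\mu=M$. For every ratio $\mu/M>1$ and every $\varepsilon>0$, an instance is constructed in which, for large $M$, every index policy loses an amount linear in $M$ to a scheduler with only $\varepsilon M$ processors.

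**Index Terms:** Approximation ratio; Index policies; Restless multi-armed bandits; Stochastic deadline scheduling.

## I. Introduction

A deadline scheduler with a fluctuating processing cost must decide which jobs to serve now and which to hold for a cheaper slot. The value of holding a job depends on how many other jobs will compete for that slot. At an electric vehicle charging center, for example, waiting for the lowest price may suit one vehicle and be infeasible for a full lot.

An index policy makes this decision without looking at the competition. It scores each job from that job's state and the current cost, and it serves the highest positive scores. Yu, Xu, and Tong [1] formulated stochastic deadline scheduling as a restless bandit and proved that it is indexable. They gave a three-position example in which no index policy is optimal [1, Proposition 1]. They also proved that Whittle's index policy is asymptotically optimal under Poisson arrivals when $\mu<M/e$ [1, Theorem 3].

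These results leave open how much a better index could achieve. We determine the best guarantee of deterministic index policies for every $N$ and $M$, and the largest load at which index policies can be guaranteed to be asymptotically optimal.

### A. Summary of Results

Let $n=N/M$. All ratios compare gains over idling, which equal the rewards of [1] when there is no penalty. An index may be tuned to all model parameters, and a guarantee must hold for every instance and initial state.

| Index policies | Achievable fraction | No guarantee can exceed |
|---|---|---|
| Deterministic | $2/(1+\sqrt{4n-3})$ | $2/(1+\sqrt{4n-3})$ |
| Randomized, common to all positions | $1/(1+\lceil\log_2 n\rceil)$ | $1/(1+\frac14\ln\lfloor n\rfloor)$ |
| Randomized, position dependent | $1/(1+\lceil\log_2 n\rceil)$ | $O(\log\log n/\log n)$ |

The first row is our main result (Theorems 1 and 2). The index that attains it is the immediate gain from service minus a fixed fraction of the job's option value. The bound remains tight for two-valued i.i.d. costs. At $n=91$ the new index guarantees $1/10$ of the optimum, whereas Whittle's index guarantees at most $1/91$.

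We then turn to Poisson arrivals with $\mu=nM$ and an empty initial queue. For $n\le1$, an index policy has gap-to-optimality $o(M)$. For every $n>1$ and discount factors near one, there is an instance in which all index policies have gap $\Omega(M)$ (Theorem 5). Thus no choice of index relaxes the traffic condition of [1] by more than the factor $e$. At large loads, the best index policy can earn as little as an $O(\log\log n/\log n)$ fraction of the optimum (Theorem 6).

### B. Related Work

Whittle's index [2] and related priority rules are asymptotically optimal for independently evolving arms under a global attractor condition [3], [4]. Here the arms share a random cost, which does not average out as the system grows. Hao, Xu, and Tong [5] established asymptotic optimality of a Lagrangian priority policy in a variant of deadline scheduling with time-varying rate limits. Brown and Zhang [6] developed asymptotically optimal fluid policies for systems with a shared Markov signal. Their policies use more information than an index does. Their insight that the value of capacity depends on the signal's history underlies our Poisson examples.

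Ghosh et al. [7] constructed general indexable bandits on which Whittle's policy is arbitrarily poor, but a different priority order does well in those examples. Ortner et al. [8] proved that index policies are suboptimal for restless Markov bandits. Eberle et al. [9] ruled out constant-factor index policies for stochastic min-sum scheduling. We know of no earlier quantitative bound on the whole class of index policies in the model of [1].

Several of our tools have precedents. Square-root and logarithmic ratios, and random dyadic thresholds, occur in online search [10]. There the parameter is the price range, whereas our guarantees do not depend on the costs. Ranking by a Bellman advantage is used in [11]. Dividing the value of a service between the job and the slot is borrowed from online matching [12].

## II. Problem Formulation

### A. Nominal Model Assumptions

We use the model of [1].

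- **A1.** Time is slotted and rewards are discounted by $\beta\in(0,1)$. There are $N$ positions and $M\le N$ processors. A job receives at most one unit of service per slot.
- **A2.** A job's state $(T,B)$ consists of its lead time $T\le\bar T$, counting the current slot, and its remaining work $B\le\bar B$.
- **A3.** A unit of service earns the *margin* $1-c[t]$. The cost $c[t]$ is an exogenous finite Markov chain with transition matrix $P$.
- **A4.** If $B$ units remain after a job's last slot, a penalty $F(B)$ is charged in that slot. The function $F$ is convex and $F(0)=0$.
- **A5.** A job holds its position until its deadline. A vacant position independently receives a job of type $(T,B)$ with probability $Q(T,B)$.

The *gain* $J_\pi(s)$ of a policy $\pi$ from initial state $s$ is its expected discounted reward minus that of the policy that never serves. This normalization leaves gaps-to-optimality unchanged. For $B\ge1$ put

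$$u(T,B,c)=1-c+\beta^{T-1}\,[F(B)-F(B-1)].$$

Arrivals do not depend on the actions, and the penalty differences telescope. Hence $J_\pi(s)$ is the expected discounted sum of $u$ over the services performed by $\pi$. We write $J^*_m(s)$ for the optimal gain of nonanticipating policies with $m$ processors, and $J^*=J^*_M$.

### B. Index Policies

**Definition 1.** A *table* is a real function $\nu(T,B,c)$. An *index policy* gives each position a table. In each slot it serves the $M$ unfinished jobs with the largest strictly positive entries, or all such jobs if there are fewer. Ties are broken by independent uniform keys, one per job and slot.

The policy is *deterministic* if the tables are fixed. It is *randomized* if they are drawn at time zero from an arbitrary joint law, independently of the initial state, arrivals, and costs. It is *symmetric* if all positions receive the same table.

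As in the appendices of [1], a job with index zero is left idle. Whittle's policy, earliest deadline first, and least laxity first are deterministic symmetric index policies.

All our examples have unit jobs and $F=0$. A cost state with negative margin is called *closed*, and distinct closed states are given distinct costs. Some examples end in an absorbing closed state. Adding a small return probability makes these chains irreducible and changes $J_\pi/M$ arbitrarily little, uniformly over policies.

## III. The $\alpha$-Index Policy

### A. Definition of the Index

Let $V(T,B,c)$ be the optimal gain from a single job that has its own processor. Set $V(0,B,c)=0$, and set $u=g=\delta=0$ when $B=0$. The Bellman recursion is

$$
\begin{aligned}
W(T,B,c)&=\beta\sum_{c'}P_{c,c'}V(T-1,B,c'),\\
g(T,B,c)&=W(T,B,c)-W(T,B-1,c)\qquad(B\ge1),\\
\delta&=u-g,\qquad V=W+\delta^+ .
\end{aligned}\tag{1}
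$$

Here $g$ is the option value given up by serving now, and $\delta$ is the advantage of serving. Write $h=\max\{u,g\}=g+\delta^+$.

**Definition 2.** For $0<\alpha\le1$, the *$\alpha$-index policy* uses the common table

$$\nu_\alpha=u-\alpha g=(1-\alpha)u+\alpha\delta .$$

Its gain with $M$ processors is denoted by $J_\alpha$.

The table takes one backward recursion to compute and does not depend on $Q$. At $\alpha=1$ it is positive in the same states as Whittle's index. A smaller $\alpha$ makes jobs less willing to wait.

**Lemma 1.** *For fixed $T$ and $c$, we have $g\ge0$, and both $u$ and $\delta$ are nondecreasing in $B\ge1$.*

This is the zero-subsidy counterpart of the concavity property in [1, Appendix D]. A proof is given in Appendix A.

### B. A Comparison Inequality

All our guarantees come from one inequality, proved in Appendix B. Let $I[t]$ be the number of jobs present in slot $t$, and let $C=\max u^+$.

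**Lemma 2.** *Let $0\le\theta\le1$ and $0\le\gamma\le\alpha\theta$. Put $\kappa=\min\{\alpha,\theta\}$ and*

$$\phi=\min\{\kappa h,\ \gamma g+\theta\nu_\alpha^+\}.$$

*For every initial state and every nonanticipating policy $\pi$ with $m$ processors,*

$$
J_\alpha\ \ge\ \mathbb E\sum_t\beta^t\sum_{i\text{ served by }\pi\text{ at }t}\phi_i[t]\ -\ C\sum_t\beta^t\,\mathbb E\big(\gamma I[t]+(\theta-\gamma)m-M\big)^+, \tag{2}
$$

*where $\phi_i[t]$ is evaluated at the state of job $i$ under $\pi$.*

## IV. Performance of Index Policies for Finite-Armed Restless Bandits

### A. The Exact Guarantee of Deterministic Indices

We allow the benchmark to have any number $1\le m\le N$ of processors. Let $\alpha^*\in(0,1]$ solve

$$(N-m)\alpha^2+m\alpha=M. \tag{3}$$

For $m=M$, this gives $\alpha^*=2/(1+\sqrt{4N/M-3})$.

**Theorem 1.** *Under A1–A5, $J_{\alpha^*}(s)\ge\alpha^*J^*_m(s)$ for every initial state $s$.*

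*Proof.* Apply Lemma 2 with $\alpha=\theta=\alpha^*$ and $\gamma=\alpha^2$. Both $\alpha h$ and $\alpha^2g+\alpha(u-\alpha g)^+$ are at least $\alpha u$, so $\phi\ge\alpha u$. The last term of (2) vanishes by (3), because $I[t]\le N$. ∎

**Theorem 2.** *For every $N,M,m$, and $\beta$, there is an instance in which each deterministic index policy $\pi$ has an initial state $s$ with*

$$J_\pi(s)\le\alpha^*J_m^*(s),\qquad J_m^*(s)>0.$$

*For every $\varepsilon>0$, the same holds with $\alpha^*+\varepsilon$ in place of $\alpha^*$ for an instance with two-valued i.i.d. costs and a suitable $\beta$.*

*Proof.* Write $\alpha=\alpha^*$. There are no arrivals. Let the margin be $\alpha\beta^{N-t}$ in slots $t<N$ and $1$ in slot $N$, after which the chain stays closed. Every job starts in state $(N+1,1)$. In units of $\beta^N$, an early service gains $\alpha$ and a service in slot $N$ gains $1$.

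Suppose that a job at some position would have a positive index in an early slot. Start with only that position occupied. The policy gains $\alpha$, and the optimum is $1$.

Otherwise, start with all positions occupied. The policy gains at most $M$. The benchmark serves $N-m$ jobs early and $m$ jobs in slot $N$. It gains $(N-m)\alpha+m=M/\alpha$.

For the second claim, let $\sigma$ be geometric on $\{1,2,\dots\}$ with parameter $p$, and let $z=\mathbb E\beta^\sigma$. The margins are i.i.d., equal to $1$ with probability $p$ and to $\alpha z$ otherwise. Start at the low margin, so that $\sigma$ is the first high-margin slot. Fix an integer $R>N$.

Suppose that some position has a positive index at the low margin for some lead time $T\in(R,2R]$. Start with a single job $(T,1)$ there. The policy gains $\alpha z$, while waiting for slot $\sigma$ gains at least $z-\beta^R$.

Otherwise, start with $N$ jobs $(2R,1)$. Before time $R$ the policy uses only high-margin slots, so it gains at most $Mz/(1-z)+N\beta^R$. The benchmark reserves $m$ jobs for slot $\sigma$ and serves the rest, one per slot, in the earliest other slots. It gains at least $m(z-\beta^R)+(N-m)\alpha z\beta^N$.

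Both ratio bounds tend to $\alpha$ on letting $R\to\infty$, then $p\to0$, and then $\beta\to1$. ∎

For comparison, take $m=M$ and raise the early gain in the first example to just below $1$. Whittle's policy still waits for slot $N$, so from the full queue its ratio approaches $M/N$.

Additional processors do not remove the loss. By (3), $\alpha^*\le\sqrt{M/N}$ even when the benchmark has a single processor.

### B. Randomized Indices

**Theorem 3.** *Let $n=N/M$ and $K=\lceil\log_2n\rceil$, and fix any $\beta$.*

1. *Under A1–A5, every initial state satisfies*
$$J^*(s)\le\sum_{k=0}^{K}J_{2^{-k}}(s).$$
*Hence drawing $k$ uniformly and using $\alpha=2^{-k}$ guarantees the fraction $1/(K+1)$.*
2. *There is an instance in which each symmetric randomized index policy $\pi$ has an initial state with $J^*>0$ and $J_\pi\le J^*/(1+\frac14\ln\lfloor n\rfloor)$.*
3. *If $n\ge L^{2L-2}$ for an integer $L\ge2$, there is an instance in which each randomized index policy $\pi$ has an initial state with $J^*>0$ and $J_\pi\le4J^*/L$.*

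The proof is in Appendix C. In part 3, the largest admissible $L$ is of order $\log n/\log\log n$.

## V. Asymptotic Performance of Index Policies

The examples above choose the initial state after the policy. We now fix the initial state and consider the $N\to\infty$ model of [1, Section V].

The queue starts empty. In each slot, independent Poisson numbers of jobs arrive, with mean $\lambda Q(T,B)$ for type $(T,B)$, and none is rejected. Here $Q$ is a probability law on job types, and $\mu=\lambda\bar T$. Each job receives an independent table from a common law. This law may itself be drawn at random at time zero, and it may depend on $M$ and the initial cost.

**Theorem 4.** *Let $n\ge1$, and let $I$ be Poisson with mean $\mu$. Every instance of the Poisson model satisfies*

$$J^*\le\sum_{k=0}^{\lceil\log_2n\rceil}J_{2^{-k}}+\frac{C}{1-\beta}\,\mathbb E(I-nM)^+ .$$

The proof is in Appendix C. The last term is $O(\sqrt M)$ when $\mu\le nM$. Taking $n=1$ shows that the $1$-index policy has gap $O(\sqrt M)$ at $\mu=M$, and an exponentially small gap at each fixed ratio $\mu/M<1$. In the latter range, the same conclusion for Whittle's policy follows from [1, Lemma 1] and a Chernoff bound.

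No index extends this range.

**Theorem 5.** *For every $n>1$ and $\varepsilon\in(0,1]$, there are a law $Q$, an irreducible cost chain with a specified initial state, and constants $\zeta>0$, $\beta_0<1$, and $M_0$ with the following property. If $F=0$, $\mu=nM$, $M\ge M_0$, and $\beta\ge\beta_0$, then every index policy $\pi$ with $M$ processors satisfies*

$$J^*_{\lfloor\varepsilon M\rfloor}-J_\pi\ \ge\ \frac{\zeta M}{1-\beta}.$$

*The corresponding gap in long-run average reward is at least $\zeta M$. The mean work arriving per slot is less than $\varepsilon M$.*

The construction, in Appendix D, gives fresh jobs the same states as jobs in a rare backlog. An index must treat the two groups alike, although the fresh jobs should wait and the backlog should be served.

The constant $\zeta$ in this construction is small. At large loads, however, the loss can be almost the entire optimal gain.

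**Theorem 6.** *Let $L\ge2$ be an integer and $n=2(L^{2L-2}+1)$. For every $\beta$ there are a law $Q$ and a cost chain with a specified initial state such that, for $F=0$, every $M$, and $\mu=nM$, we have $J^*>0$ and every index policy $\pi$ satisfies*

$$J_\pi\le\frac{14}{L}\,J^*.$$

The proof is in Appendix E. By Theorem 4, this bound is tight as $M\to\infty$ up to a factor of order $\log\log n$.

## VI. Conclusion

For deadline scheduling with Markov costs and convex penalties, the best worst-case guarantee of deterministic index policies is exactly $2/(1+\sqrt{4N/M-3})$. It is attained by reducing the weight on the option value. Randomization replaces the square-root loss by a logarithmic one, but it does not make the loss bounded, and it does not restore asymptotic optimality beyond $\mu=M$.

A factor of order $\log\log n$ remains open for position-dependent randomization and in the Poisson model. All our examples use varying costs, so they do not determine the best guarantee at constant cost.

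## Appendix A: Proof of Lemma 1

Convexity of $F$ makes $u$ nondecreasing in $B\ge1$. Suppressing $T$ and $c$, we have $V(0)=W(0)$ and

$$V(B)=\max\{W(B),\,u(B)+W(B-1)\}\qquad(B\ge1).$$

Induction on $T$ shows that $W$ and $V$ are nondecreasing in $B$. Thus $g\ge0$.

For $T=1$ we have $\delta=u$. For any $T\ge1$ and $B\ge1$, (1) gives

$$u(B)-[V(B)-V(B-1)]=\min\{\delta(B),0\}+\delta(B-1)^+.$$

Also $u(T+1,B,c)-\beta u(T,B,c')=1-c-\beta(1-c')$. Therefore

$$\delta(T+1,B,c)=1-c+\beta\sum_{c'}P_{c,c'}\Big[c'-1+\min\{\delta(T,B,c'),0\}+\delta(T,B-1,c')^+\Big].$$

The right side is nondecreasing in $B\ge1$ by induction. ∎

## Appendix B: Proof of Lemma 2

Run the $\alpha$-index policy and $\pi$ on the same arrivals and costs. Fix a job and a slot, suppress $T$ and $c$, and write $\nu=\nu_\alpha$. Let $x$ and $a\in\{0,1\}$ be the job's remaining work and action under the index policy. Let $y$ and $b$ be those under $\pi$. Finished jobs have action zero.

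### A. Two Properties of the Index

Since $g\ge0$, we have $\delta\le\nu\le u$. Moreover, for $x\ge y\ge1$,

$$0\le\alpha[\delta(x)^+-\delta(y)^+]\le\nu(x)^+-\nu(y)^+. \tag{4}$$

Indeed, if $\nu(y)\ge0$, the right side equals $\nu(x)-\nu(y)$, which is at least $\alpha[\delta(x)-\delta(y)]$ by Lemma 1. If $\nu(y)<0$, then $\delta(y)<0$, and (4) follows from $\delta(x)\le\nu(x)$.

### B. The Potential

Give the job the potential

$$\Phi=\begin{cases}\kappa\,[V(y)-V(x)],&x\le y,\\ \gamma\,[V(y)-V(x)],&x\ge y.\end{cases}$$

Define $\Phi'$ by the same formula with $W,x-a,y-b$ in place of $V,x,y$. By (1), $\Phi'$ is $\beta$ times the conditional expectation of the next potential. Also $\Phi=0$ when the job first appears, and $\Phi'=0$ in its last slot. Thus, summing over the job's lifetime,

$$\mathbb E\sum_t\beta^t(\Phi'-\Phi)=0. \tag{5}$$

The integer $y-x$ changes by at most one in a slot. At least one of the following cases therefore applies:

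- **Case I:** $x\le y$ and $x-a\le y-b$. Set $\omega=\kappa$.
- **Case II:** $x\ge y$ and $x-a\ge y-b$. Set $\omega=\gamma$.

Using $W(x-a)-V(x)=-ag(x)-\delta(x)^+$, and the same identity for $y$, we obtain

$$\Phi'-\Phi=\omega\,[ag(x)-bg(y)+\delta(x)^+-\delta(y)^+].$$

### C. One Job in One Slot

We claim that

$$b\phi(y)-au(x)+\Phi'-\Phi\le-a\nu(x)+[\gamma+(\theta-\gamma)b]\,\nu(x)^+. \tag{6}$$

Since $\omega\le\alpha$, we have $-au(x)+\omega ag(x)\le-a\nu(x)$. The remaining terms on the left are

$$\Gamma=b[\phi(y)-\omega g(y)]+\omega[\delta(x)^+-\delta(y)^+].$$

There are four possibilities.

- *Case I, $b=0$.* Lemma 1 gives $\Gamma\le0$.
- *Case I, $b=1$.* From $\phi\le\kappa(g+\delta^+)$ we get $\Gamma\le\kappa\delta(x)^+\le\theta\nu(x)^+$.
- *Case II, $b=0$.* Here $\Gamma\le\gamma\delta(x)^+\le\gamma\nu(x)^+$.
- *Case II, $b=1$.* From $\phi\le\gamma g+\theta\nu^+$, $\gamma\le\alpha\theta$, and (4),
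$$\Gamma\le\theta\nu(y)^++\theta[\nu(x)^+-\nu(y)^+]=\theta\nu(x)^+.$$

This proves (6).

### D. Summing over Jobs

Let $q\in[0,C]$ be the largest value of $\nu(x)^+$ among jobs left unserved by the index policy, with $q=0$ if there are none. Served jobs have $\nu(x)\ge q$, and unserved jobs have $\nu(x)^+\le q$. The bracket in (6) lies in $[0,1]$. For either kind of job, the right side of (6) is therefore at most

$$q\,[\gamma+(\theta-\gamma)b-a].$$

If $q>0$, the index policy serves exactly $M$ jobs. The policy $\pi$ serves at most $m$. Hence the sum over jobs is at most $C(\gamma I[t]+(\theta-\gamma)m-M)^+$.

Multiply by $\beta^t$, sum over $t$, take expectations, and use (5). This gives (2). All terms are bounded per job and $\mathbb EI[t]$ is bounded, so the sums converge absolutely. The argument applies to both the finite and the Poisson model. ∎

## Appendix C: Proofs of Theorems 3 and 4

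### A. Theorem 3, Part 1, and Theorem 4

Take $m=M$ and $K=\lceil\log_2n\rceil$. For $1\le k\le K$, use Lemma 2 with $\alpha=2^{-k}$, $\theta=1$, and $\gamma=0$. The error term vanishes, and

$$\phi\ge\min\{\alpha h,(u-\alpha h)^+\}=\min\{u^+,2\alpha h\}-\min\{u^+,\alpha h\}.$$

These lower bounds telescope to at least $u^+-2^{-K}h$.

For $k=0$, take $\alpha=1$ and $\theta=\gamma=2^{-K}$. Then $\phi=2^{-K}h$, and the error in slot $t$ is at most $C\,\mathbb E(I[t]-nM)^+$.

The $K+1$ functions $\phi$ sum to at least $u$, so we add the corresponding inequalities (2). In the finite model, $I[t]\le nM$ and there is no error. In the Poisson model, $I[t]$ is stochastically dominated by $I$. ∎

### B. Theorem 3, Part 2

Let $R=\lfloor n\rfloor$ and $f_i=\binom{2i}{i}4^{-i}$. This sequence decreases from $f_0=1$. Its generating function is $(1-x)^{-1/2}$, so

$$\sum_{i=0}^kf_if_{k-i}=1\qquad(k\ge0).$$

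Also $f_i^2\ge1/(4i)$ for $i\ge1$. Equality holds at $i=1$, and consecutive terms of $if_i^2$ have ratio $(2i+1)^2/(4i(i+1))>1$.

There are no arrivals. Slot $R-1-j$ has margin $\beta^jf_j$ for $0\le j<R$, after which the chain stays closed. In units of $\beta^{R-1}$, a service in that slot gains $f_j$. Start with $XM$ jobs in state $(R,1)$, where $1\le X\le R$ and $\Pr(X>i)=f_i$ for $i<R$. Using the last $X$ slots yields the expected gain

$$M\sum_{i<R}f_i^2\ge M\left(1+\tfrac14\ln R\right).$$

Fix a common table. All unfinished jobs have the same state, so the table selects a set of slots. If this set contains no slot with positive margin, the gain is at most zero. Otherwise, let $j_0>\dots>j_k$ label the selected slots with positive margin, in time order. Slot $j_i$ serves $M$ jobs if $X>i$ and none otherwise. Since $j_i\ge k-i$, the expected gain is at most

$$M\sum_{i=0}^kf_if_{j_i}\le M\sum_{i=0}^kf_if_{k-i}=M.$$

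Average over tables. Some value of $X$ must then give the claimed ratio. ∎

### C. A Sale with Rising Margins

The following construction is used for part 3 and again in Appendix E. For $1\le k\le L$ set

$$d_k=L^{2(k-1)},\qquad r_k=L^{1-k},\qquad v_k=d_kr_k=L^{k-1}.$$

A *sale* lasts $S=\sum_kd_k$ slots. It passes through levels $L,L-1,\dots,1$, spending $d_k$ slots at level $k$. If sale slot $j\in\{0,\dots,S-1\}$ belongs to level $k$, its margin is $r_k\beta^{S-j}$. An absorbing closed state follows. Up to a common discount factor, a service at level $k$ gains $r_k$. We call the sum of these amounts the *revenue*.

Call a job *old* if it was present before the sale opened. Consider scenarios $l=1,\dots,L$, where scenario $l$ has $Md_l$ old jobs in expectation. Let $Md_lp_l$ be the expected number of them served at level $l$, and let $Y_l$ be their expected revenue.

By the capacity constraint, levels $k<l$ yield at most $M\sum_{k<l}v_k\le2Mv_l/L$. At levels $k>l$, each old job yields at most $r_l/L$, for an expected total of at most $Mv_l/L$. Consequently,

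$$\sum_lY_l/v_l\le M\Big(3+\sum_lp_l\Big). \tag{7}$$

**Lemma 3.** *Fix the tables, tie-breaking keys, and arrivals during a sale of unit jobs. Adding old jobs cannot make any original job's service earlier, and cannot decrease the number of services in any slot.*

*Proof.* We show by induction that the waiting jobs of the smaller system form a subset of those of the larger. If a job waiting in both is served in the larger system, it is among the top $M$ positive entries there. It is then also among the top $M$ in the smaller system, so the inclusion persists. Both claims follow. ∎

Now suppose the scenarios' job sets increase with $l$, and tag a job present in all of them. Let $k_l$ be its service level in scenario $l$, with $k_l=0$ if it is not served during the sale. Lemma 3 gives $k_1\ge\dots\ge k_L$. Therefore

$$k_l=l\quad\text{for at most one }l. \tag{8}$$

### D. Theorem 3, Part 3

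Start the sale at time zero, with no arrivals. Draw a uniform permutation of the positions. In scenario $l$, its first $Md_l$ positions hold jobs $(S,1)$. This is possible because $Md_L\le N$.

Tag the first position of the permutation. Given the occupied set, this position is uniform within it, so $p_l=\Pr(k_l=l)$. By (8), $\sum_lp_l\le1$, and (7) is at most $4M$.

Serving all jobs at level $l$ in scenario $l$ earns $Mv_l$. The corresponding weighted sum of optimal revenues is thus at least $LM$. Some initial state therefore has ratio at most $4/L$. ∎

## Appendix D: Proof of Theorem 5

### A. The Instance

Choose an integer $w\ge2$ so large that

$$(w-1)^2-w-w^2/n\ge4,\qquad n(w+1)/w^2<\varepsilon. \tag{9}$$

Jobs have unit size. With probability $1-1/w$ the lead time is $\bar T=w^2$. Otherwise it is uniform on $\mathcal T=\{w+1,\dots,w^2\}$. Each $T\in\mathcal T$ thus has probability at least $w^{-3}$. The arrival rate is $\lambda=nM/w^2<\varepsilon M$.

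The cost repeats independent cycles of length $D=2w^2+w+1$, starting at phase 0.

| Phase | Slots | Nominal margin |
|---|---|---|
| 0 | $w^2$ | closed |
| 1 | $w^2$ | closed throughout with probability $w^{-4}$; otherwise $1$ throughout |
| 2 | $w$ | $1-1/w$ |
| 3 | $1$ | $1$ |

The two branches of phase 1 merge into the same cost states in phase 2. We first use the nominal margins and ignore discounting.

In a given cycle, consider the jobs whose windows contain a slot of that cycle with positive margin. They all arrived during the cycle. Their number $X$ does not depend on the policy, and $\mathbb EX\le\lambda D$.

Define a policy's *loss* as $X$ minus the positive margins it collects in the cycle. A service in phase 2 contributes $1/w$ to the loss. Each of the $X$ jobs not served at a positive margin contributes $1$.

We will use the fact that a Poisson variable $Z$ with mean at most $m$ satisfies $\mathbb E(Z-m)^+\le\sqrt{\mathbb EZ}$.

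### B. Loss of an Index Policy

Condition on the law of the tables. Let $t_0$ be the first slot of phase 2. Call a job with lead time $T\in\mathcal T$ at $t_0$ *eager* if, left unserved, it would have a positive index in some slot of phase 2. Let $p_T$ be the probability of this event, and let $\bar p=\sum_{T\in\mathcal T}p_T$.

The number $Z$ of eager jobs arriving at $t_0$ is Poisson, with mean between $\lambda\bar p/w^3$ and $\lambda$. Either all of them are served in phase 2, or some slot of that phase is full. Phase 2 thus has at least $\min\{Z,M\}$ services. It contributes an expected loss of at least

$$\lambda\bar p/w^4-\sqrt\lambda .$$

Suppose next that phase 1 is closed. Consider jobs that arrived with lead time $w^2$ and have a lead time in $\mathcal T$ at $t_0$. The expected number of them that are not eager is at least

$$\lambda(1-1/w)\sum_{T\in\mathcal T}(1-p_T)\ge\lambda[(w-1)^2-\bar p].$$

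These jobs can earn a positive margin only in phase 3, which serves at most $M$ of them. This branch has probability $w^{-4}$. When the two contributions are added, $\bar p$ cancels:

$$\mathbb E[\text{loss}]\ge w^{-4}\big[\lambda(w-1)^2-M\big]-\sqrt\lambda. \tag{10}$$

### C. A Policy with Few Processors

For large $M$, (9) gives $m=\lfloor\varepsilon M\rfloor\ge\lambda(w+1)$. Let $t_1$ be the cycle's first slot with positive margin. Assign jobs to slots as follows.

- A job present at $t_1$ with lead time in $((j-1)w,jw]$ goes to slot $t_1+j-1$, for $1\le j\le w$.
- A later arrival in phase 1 goes to its arrival slot.
- A later arrival in phase 2 or 3 goes to the slot of phase 3.

This rule is nonanticipating and respects all deadlines. The mean number of jobs with a given lead time at $t_1$ is at most $\lambda$. Given the branch, each slot therefore receives a Poisson number of jobs with mean at most $\lambda(w+1)$. Serve up to $m$ of them and abandon the rest.

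Phase 2 is used only after the closed branch, and then for at most $\lambda w^2$ jobs in expectation. Hence

$$\mathbb E[\text{loss}]\le w^{-4}\lambda w+D\sqrt{\lambda(w+1)}. \tag{11}$$

### D. Comparison

Since $M=\lambda w^2/n$, (9)–(11) show that this policy gains at least $4\lambda w^{-4}-O(\sqrt\lambda)$ more per cycle than any index policy. The implied constant depends only on $w$.

Put $\chi=1/(w^4D)$. Multiply the positive margins by factors in $[1-\chi,1]$ so that distinct states have distinct costs. Choose $\beta_0$ with $\beta_0^D=1-\chi$.

This perturbation, together with discounting within a cycle, cannot increase the positive margins collected by the index policy. It reduces the comparison policy's expected gain by at most $2\chi\,\mathbb EX\le2\lambda w^{-4}$. For large $M$, an advantage of at least $\lambda w^{-4}$ remains in every cycle.

Sum over cycles and use $1-\beta^D\le D(1-\beta)$. This proves the discounted claim with $\zeta=n/(w^6D)$. Dividing the advantage per cycle by $D$ proves the average-reward claim. ∎

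## Appendix E: Proof of Theorem 6

We use the sale of Appendix C. Put

$$\lambda=M/S,\qquad \tau_l=Sd_l,\qquad H=S(d_L+1).$$

Jobs have unit size, with lead times uniform on $\{H+1,\dots,2H\}$. Thus $\mu=2H\lambda=nM$.

The cost first moves through a sequence of closed states. In scenario $l$, it enters the sale after $\tau_l$ slots. This scenario has probability proportional to $\beta^{-\tau_l}/v_l$, and all scenarios use the same sale states. It has $Md_l$ old jobs in expectation, none of which expires during the sale.

The expected discounted gain from the sale is a fixed positive multiple of

$$\sum_l\frac{\text{expected revenue in scenario }l}{v_l}. \tag{12}$$

*The optimum.* A scheduler that observes the cost history knows $l$ when the sale opens, and can serve old jobs at level $l$. Their number $Z$ is Poisson with mean $Md_l\ge1$, so

$$\mathbb E\min\{Z,Md_l\}=Md_l-\tfrac12\mathbb E|Z-Md_l|\ge Md_l/2.$$

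The optimal value of (12) is therefore at least $LM/2$.

*Index policies.* Condition on the law of the tables. Services in closed states lose money, and by Lemma 3 they cannot increase the sale revenue. We may assume there are none.

Mark each old job by its lead time at the start of the sale, its table, and its tie-breaking keys for the sale. In scenario $l$, these marks form a Poisson process $\Pi_l$ with some intensity $\Lambda_l$. Each lead time in $\{1,\dots,2H\}$ has intensity at most $\lambda\tau_l/H=Md_l/H$. Consequently,

$$\Lambda_l\le2Md_l\,\Lambda,$$

where $\Lambda$ is the probability law of a mark whose lead time is uniform on $\{1,\dots,2H\}$.

Scenario $l$ contains the jobs of ages $1,\dots,\tau_l$. We can therefore couple the scenarios so that $\Pi_1\subseteq\dots\subseteq\Pi_L$, with identical arrivals during the sale. Let $k_l(\xi)$ be the service level of an additional job with mark $\xi$ in scenario $l$.

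The Mecke equation [13, Theorem 4.1] states that, for measurable $\psi\ge0$,

$$\mathbb E\sum_{\xi\in\Pi_l}\psi(\xi,\Pi_l)=\int\mathbb E\,\psi(\xi,\Pi_l\cup\{\xi\})\,\Lambda_l(d\xi).$$

Apply it, conditionally on the arrivals during the sale, to the indicator of service at level $l$. Together with (8), this gives

$$\sum_lp_l\le2\int\sum_l\Pr(k_l(\xi)=l)\,\Lambda(d\xi)\le2.$$

By (7), old jobs contribute at most $5M$ to (12). Jobs arriving during the sale earn at most $\lambda S=M$ in expectation in each scenario. They contribute at most $M\sum_l1/v_l\le2M$.

Thus (12) is at most $7M$ for every index policy, and the ratio to the optimum is at most $14/L$. ∎
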